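\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Entropic Symmetrization Resistance\\ for Products of Asymmetric Bernoulli Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetrizer of a random vector $X$ is a random vector $Y$, independent of $X$, for which $X+Y$ is symmetric about zero. Madiman and Pollard proved that $H(Y)\ge H(X)$ when $X$ is an asymmetric Bernoulli variable, and that $H(Y)\ge H(X)/d$ when $X$ has $d$ asymmetric Bernoulli coordinates. We remove the factor $1/d$ when the coordinates of $X$ are independent, allowing arbitrary dependence among those of $Y$. More generally, let $X$ be a linear combination of finitely many independent asymmetric Bernoulli variables, whose coefficients in $\R^n$ are linearly independent over $\Q$. We show that every symmetrizer is majorized by $X$. Hence, among discrete symmetrizers, the law of $-X$ minimizes every R\'enyi entropy, uniquely so for finite positive orders. It also minimizes the entropy of $X+Y$. For dependent coordinates, we show that the constant $1/d$ is optimal up to an absolute factor.
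\end{abstract}

\noindent\textbf{Keywords:} symmetrization; Bernoulli; entropy; majorization; tensorization.

\section{Introduction}

One can measure the asymmetry of a distribution by the amount of independent noise needed to remove it. Given a random vector $X$ in $\R^n$, call $Y$ a \emph{symmetrizer} of $X$ if $Y$ is independent of $X$ and $X+Y$ has the same law as $-(X+Y)$. An independent copy $X'$ of $X$ always provides the symmetrizer $-X'$. The distribution of $X$ resists symmetrization when there is no cheaper choice.

The first result of this kind is due to Kagan, Mallows, Shepp, Vanderbei and Vardi \cite{KMSVV99}. They used linear programming duality to show that $-X'$ has the least variance among symmetrizers of an asymmetric Bernoulli variable. Pal \cite{Pal08} found a proof by Skorokhod embedding, and Chakraborty \cite{Cha25} studied noncommutative analogues. Madiman and Pollard \cite{MP26} replaced the variance by the Shannon entropy $H$, taken to be infinite for laws that are not discrete. They call $X$ \emph{entropic symmetrization resistant with constant $c$} if $H(Y)\ge cH(X)$ for all symmetrizers $Y$. Their main theorem \cite[Theorem 4.8]{MP26} says that asymmetric Bernoulli variables have this property with $c=1$. Li \cite{Li26} proved resistance for variance and for R\'enyi entropies, together with majorization, for exponential variables and for integer-valued symmetrizers of geometric variables.

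These sharp results are one-dimensional. For $X\in\{\pm1\}^d$ with asymmetric coordinates, it is shown in \cite[Section 4.2]{MP26} that
\begin{equation}\label{eq:MP}
H(Y)\ge \frac1d\,H(X).
\end{equation}
The constant $1$ is obtained there only under the extra hypothesis that the \emph{symmetrizer} has independent coordinates. To our knowledge, \eqref{eq:MP} has remained the best published constant for general symmetrizers, even when the coordinates of $X$ are independent and identically distributed. Resistance does not pass to products automatically: an example on $\Z_3^2$ in \cite[Section 5.1]{MP26} shows that it can be lost.

We prove that products of asymmetric Bernoulli distributions keep their resistance in full. The result is most naturally stated in terms of majorization, as in \cite{Li26}.

\begin{definition}
For a random vector $Z$ and an integer $m\ge0$, put
\[
M_Z(m)=\sup\{\PP(Z\in F): |F|\le m\}.
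\]
We say that $Y$ is \emph{majorized} by $X$, and write $Y\prec X$, if $M_Y(m)\le M_X(m)$ for all $m$.
\end{definition}

\begin{definition}\label{def:product}
An \emph{asymmetric Bernoulli product} in $\R^n$ is a random vector
\[
X=v_0+\xi_1v_1+\dots+\xi_dv_d,
\]
where $v_0\in\R^n$, the vectors $v_1,\dots,v_d\in\R^n$ are linearly independent over $\Q$, and $\xi_1,\dots,\xi_d$ are independent $\{0,1\}$-valued variables with $\PP(\xi_i=1)\notin\{0,\frac12,1\}$.
\end{definition}

This class contains every random vector on the hypercube with independent asymmetric coordinates. For each $d$ it also contains distributions on the real line with $2^d$ atoms. Our first main result is the following (see Theorem~\ref{thm:main}). Here $H_\alpha$ is the R\'enyi entropy of order $\alpha$, so that $H_1=H$.

\begin{theorem}\label{thm:intro-main}
Let $X$ be an asymmetric Bernoulli product and let $Y$ be any symmetrizer of $X$. Then $Y\prec X$. If $Y$ is discrete, then $H_\alpha(Y)\ge H_\alpha(X)$ for all $\alpha\in[0,\infty]$; for $0<\alpha<\infty$, equality holds if and only if $Y$ has the law of $-X$.
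\end{theorem}

The case $n=d=\alpha=1$ is the main theorem of \cite{MP26}. When $d=1$, majorization amounts to a bound on the largest atom of $Y$, which is implicit in the proof given there. The new content lies in $d\ge2$, where the constant in \eqref{eq:MP} becomes $1$ for independent coordinates. The theorem also gives a way of building new resistant distributions from Bernoulli ones, a problem raised in \cite[Remark 2.15]{MP26}. For asymmetric Bernoulli products we further show that $X+Y\prec X-X'$ (Theorem~\ref{thm:sum}). This evaluates, for this class, the second measure of asymmetry proposed in \cite[Section 6]{MP26}.

Our second main result shows that independence is essential, and that without it \eqref{eq:MP} has the correct order (see Theorem~\ref{thm:dependent}).

\begin{theorem}
There is an absolute constant $C$ such that, for every $d$, some random vector $X\in\{\pm1\}^d$ with asymmetric coordinates has $H(X)\ge d/4$ and admits a symmetrizer with $H(Y)\le C$.
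\end{theorem}

The obstacle to proving Theorem~\ref{thm:intro-main} by induction is that the symmetry equations do not survive conditioning on a coordinate of $Y$. We pass to a slightly more general convolution equation, and find weights on one coordinate that do preserve its nonnegative solutions. These weights act as dual certificates, in the spirit of \cite{KMSVV99}. They come from inverting a two-term convolution; inversion of the convolution is also the starting point of \cite{Li26}. The central step, Lemma~\ref{lem:key}, shows that there are enough pairs of such weights with disjoint supports to carry out the induction with no loss.

Section~\ref{sec:general} introduces the convolution equation and the weights. Section~\ref{sec:products} proves the one-dimensional lemma and then the results for products. Section~\ref{sec:dependent} treats dependent coordinates, and Section~\ref{sec:remarks} discusses the remaining hypotheses.

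\section{Symmetrization in $\Z^d$}\label{sec:general}

\subsection{General observations}

Logarithms are in base $2$. For a discrete random vector with probability mass function (PMF) $g$, the R\'enyi entropy is $H_\alpha=\frac1{1-\alpha}\log\sum_z g(z)^\alpha$ for $\alpha\in(0,1)\cup(1,\infty)$. As usual, $H_1=H$, $H_\infty=-\log\max g$, and $H_0$ is the logarithm of the number of atoms. We write $M_g$ for $M_Z$ when $Z$ has PMF $g$.

If $g$ is a summable function on a countable set, $F$ is a subset and $u$ is a bounded function, we write
\[
g(F)=\sum_{k\in F}g(k),\qquad g[u]=\sum_k u(k)g(k),\qquad \|g\|=\sum_k|g(k)|.
\]
The vector $(1,\dots,1)$ is denoted by $\one$.

The first lemma is the classical majorization inequality \cite{HLP52}. We include a proof because $Y$ may have infinitely many atoms.

\begin{lemma}\label{lem:schur}
Let $X$ have finite support, let $Y$ be discrete, and suppose that $Y\prec X$. Then $H_\alpha(Y)\ge H_\alpha(X)$ for all $\alpha\in[0,\infty]$. If equality holds for some $\alpha\in(0,\infty)$, then $X$ and $Y$ have the same masses up to rearrangement.
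\end{lemma}

\begin{proof}
Let $x_1\ge\dots\ge x_J>0$ and $y_1\ge y_2\ge\cdots$ be the masses, and put $\Delta_j=\sum_{i\le j}(x_i-y_i)\ge0$ for $j\le J$. Since $M_Y(J-1)<1$, we have $y_J>0$. This settles $\alpha=0$, and $y_1\le x_1$ settles $\alpha=\infty$.

Let $\varphi(t)$ be $t^\alpha$, $-t\log t$ or $-t^\alpha$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. It is strictly concave and $\varphi(0)=0$. Concavity and summation by parts give
\[
\sum_{j\le J}\big(\varphi(x_j)-\varphi(y_j)\big)
\le\sum_{j\le J}\varphi'(y_j)(x_j-y_j)
\le\varphi'(y_J)\Delta_J
=\varphi'(y_J)\sum_{j>J}y_j
\le\sum_{j>J}\varphi(y_j).
\]
This is the required inequality. The first step is strict unless $x_j=y_j$ for all $j\le J$.
\end{proof}

Now let $X$ be as in Definition~\ref{def:product}. Replacing $(\xi_i,v_i)$ by $(1-\xi_i,-v_i)$ where necessary, and moving the resulting constant term from $X$ to $Y$, we may assume that $v_0=0$ and
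\[
p_i=\PP(\xi_i=1)\in(\tfrac12,1).
\]
We do so until the end of Section~\ref{sec:products}, and we write $q_i=1-p_i$ and $r_i=q_i/p_i$. Thus $X=L\xi$, where $L:\Z^d\to\R^n$ is the injective homomorphism $Lk=\sum_i k_iv_i$. Let $f$ be the PMF of $\xi=(\xi_1,\dots,\xi_d)$ and $\bar f$ the PMF of $\one-\xi$. Note that $M_X=M_f$.

\begin{definition}
A nonnegative summable function $g$ on $\Z^d$ is \emph{feasible} for $f$ if there is a nonnegative summable function $\tilde g$ such that
\begin{equation}\label{eq:feasible}
f*g=\bar f*\tilde g.
\end{equation}
\end{definition}

Feasible functions form a convex cone that is invariant under translations. It contains $\bar f*\sigma$ for every PMF $\sigma$. As in \cite[Lemma 4.5]{MP26}, a symmetrizer can be studied by restricting it to cosets of a subgroup.

\begin{lemma}\label{lem:cosets}
Let $Y$ be a symmetrizer of $X=L\xi$ and let $y\in\R^n$. Then
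\[
g^y(k)=\PP(Y=y+Lk)\qquad\text{and}\qquad \tilde g^y(k)=\PP\big(-Y=y+L(k+\one)\big)
\]
satisfy \eqref{eq:feasible}. Moreover, $(f*g^y)(k)=\PP(X+Y=y+Lk)$.
\end{lemma}

\begin{proof}
Both functions are summable because $L$ is injective. Conditioning on $\xi$ gives the last assertion. Since $-X=L(\one-\xi)-L\one$, it also gives
\[
(\bar f*\tilde g^y)(k)=\PP(-X-Y=y+Lk).
\]
The two probabilities agree because $X+Y$ is symmetric.
\end{proof}

\subsection{Weights that preserve feasibility}

We single out the first coordinate and abbreviate $p=p_1$, $q=q_1$ and $r=q/p\in(0,1)$. The identities
\[
pr=q,\qquad p(1+r)=1,\qquad q(1+r)=r
\]
will be used without comment. Points of $\Z^d$ are written $(k,x)\in\Z\times\Z^{d-1}$. The analogues of $f$ and $\bar f$ for the last $d-1$ coordinates are $f^\circ$ and $\bar f^\circ$. We regard $\Z^0$ as a single point, so that $f^\circ=\bar f^\circ=1$ when $d=1$.

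\begin{definition}
For a bounded function $u:\Z\to\R$, put
\[
Tu(k)=ru(k)+(1-r^2)\sum_{j\ge1}(-r)^{j-1}u(k-j).
\]
We call $u$ an \emph{admissible weight} if $u\ge0$, $Tu\ge0$, and $u$ is not identically zero.
\end{definition}

For a summable $g$ on $\Z^d$, write $g_u(x)=\sum_k u(k)g(k,x)$.

\begin{lemma}\label{lem:weights}
Suppose that $g$ and $\tilde g$ are nonnegative and summable, and satisfy \eqref{eq:feasible}. Then, for every bounded $u$,
\[
f^\circ*g_u=\bar f^\circ*\tilde g_{Tu}.
\]
In particular, $g_u$ is feasible for $f^\circ$ whenever $u$ is admissible. When $d=1$, the identity reads $g[u]=\tilde g[Tu]$.
\end{lemma}

\begin{proof}
The function $w(k)=\sum_{j\ge1}(-r)^{j-1}u(k-j)$ is bounded and satisfies
\[
rw(k)+w(k+1)=u(k),\qquad w(k)+rw(k+1)=Tu(k).
\]
After division by $p$, equation \eqref{eq:feasible} states that for every $k$,
\[
f^\circ*\big(rg(k,\cdot)+g(k-1,\cdot)\big)
=\bar f^\circ*\big(\tilde g(k,\cdot)+r\tilde g(k-1,\cdot)\big).
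\]
Multiply by $w(k)$ and sum over $k$. All sums converge absolutely.
\end{proof}

We next list the weights that we need. Let $s_m$ be the indicator of $\{m,m+2,m+4,\dots\}$, and let $\delta$ be the indicator of $\{0\}$. Let $e_+$ and $e_-$ be the indicators of the positive and the negative even integers, and define $o_+$ and $o_-$ in the same way for odd integers. Thus $s_0=\delta+e_+$, $s_1=o_+$ and $s_2=e_+$. Set
\begin{gather*}
A=\delta+(1-r^2)e_+,\qquad B=r\delta+(1-r^2)o_-,\qquad K=\delta+ro_+,\\
D=o_-+o_+,\qquad N=e_-+ro_-.
\end{gather*}

\begin{lemma}\label{lem:list}
The functions $s_m$ and $1-s_m$ for $m\in\Z$, and the functions $D$, $1-D$, $A$, $B$, $K$ and $N$, are admissible. Furthermore,
\begin{align}
1&=A+r^2e_++ro_++(1-r)D+N,\label{eq:I}\\
1&=pA+pB+re_++o_++N,\label{eq:II}\\
1&=K+e_++(1-r)D+N.\label{eq:III}
\end{align}
\end{lemma}

\begin{proof}
Summing geometric series shows that $T$ fixes the constant function $1$ and negates the function $k\mapsto(-1)^k$. It therefore exchanges $D$ and $1-D$. Similarly, $Ts_m(k)=0$ for $k<m$, while for $j\ge0$,
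\[
Ts_m(m+j)=\begin{cases}r^{j+1}&\text{if $j$ is even},\\ 1-r^{j+1}&\text{if $j$ is odd}.\end{cases}
\]
Thus $0\le Ts_m\le1$, so $s_m$ and $1-s_m$ are admissible.

Using $e_-=1-D-s_0$ and $o_-=D-s_1$, we obtain the following values at $k$, where $t=(-r)^{k-1}$:
\[
\begin{array}{c|ccccc}
 & k<0\text{ even} & k<0\text{ odd} & k=0 & k>0\text{ odd} & k>0\text{ even}\\ \hline
Te_- & 0 & 1 & -r & r^2t & r^2t\\
To_- & 1 & 0 & 1 & -rt & -rt\\
T\delta & 0 & 0 & r & (1-r^2)t & (1-r^2)t\\
To_+ & 0 & 0 & 0 & rt & 1+rt\\
Te_+ & 0 & 0 & 0 & 1-t & -t
\end{array}
\]
It follows that
\[
TA=r\delta+(1-r^2)o_+,\qquad TB=\delta+(1-r^2)e_-,\qquad TN=re_-+o_-.
\]
The function $TK$ vanishes for $k<0$. It equals $r$ at $0$, $r^{k-1}$ at positive odd $k$, and $r-r^{k-1}$ at positive even $k$. All these values are nonnegative. Finally, \eqref{eq:I}--\eqref{eq:III} are checked by evaluating each side on the five classes of integers in the table.
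\end{proof}

\section{Entropic symmetrization resistance of Bernoulli products}\label{sec:products}

\subsection{Dimension 1}

In this subsection $d=1$ and $\mu$ is a feasible PMF on $\Z$. We write
\[
a=\mu[\delta],\quad b=\mu[e_+],\quad c_1=\mu[o_+],\quad c_2=\mu[o_-],\quad c_3=\mu[e_-],\quad c=c_1+c_2+c_3,
\]
so that $a+b+c=1$. Feasibility will enter only through the following inequality, applied to translates of $\mu$.

\begin{lemma}\label{lem:atom}
We have $ra\le c_1+r^2c_2$. In particular, $ra\le c$, and every atom of $\mu$ has mass at most $p$.
\end{lemma}

\begin{proof}
The table above gives $T(o_++r^2o_--r\delta)=e_++r^2e_-\ge0$. The first claim therefore follows from Lemma~\ref{lem:weights}. It implies $ra\le c\le1-a$, and hence $a\le p$. Translation gives the same bound at every integer.
\end{proof}

The next lemma is the main step of the paper.

\begin{lemma}\label{lem:key}
Let $\mu$ be a feasible PMF that is positive everywhere on $\Z$, and let $\nu:\Z\to\R$ be summable. For an admissible weight $u$, put $\rho(u)=\nu[u]/\mu[u]$. Suppose that
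\begin{equation}\label{eq:pairs}
p\rho(u)+q\rho(u')\ge0
\end{equation}
for every ordered pair of admissible weights $u,u'$ with disjoint supports. Then $\nu[1]\ge0$.
\end{lemma}

\begin{proof}
Suppose that $\nu[1]<0$. We first choose an origin, and then apply $\nu$ to the three identities of Lemma~\ref{lem:list} in turn.

\smallskip
\emph{Step 1: choice of origin.}
Let $u$ be one of the indicators $s_m$, $D$ or $1-D$. Both $u$ and $1-u$ are admissible. The affine function
\[
t\longmapsto t\rho(u)+(1-t)\rho(1-u)
\]
is nonnegative at $t=q$ and $t=p$ by \eqref{eq:pairs}, and equals $\nu[1]<0$ at $t=\mu[u]$. Hence
\begin{equation}\label{eq:dichotomy}
\text{either}\quad \mu[u]>p\ \text{ and }\ \rho(u)<0,
\qquad\text{or}\quad \mu[u]<q\ \text{ and }\ \rho(u)>0.
\end{equation}
In particular, one parity class has mass greater than $p$. As $m$ increases through that class, $\mu[s_m]$ decreases from the mass of the class to $0$. By \eqref{eq:dichotomy}, some $m$ satisfies $\mu[s_m]>p$ and $\mu[s_{m+2}]<q$. Feasibility and admissibility are translation invariant, so we may take $m=0$. Then
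\[
b<q,\qquad \rho(s_0)<0,\qquad \rho(e_+)>0.
\]
The supports of $o_+$, $D$ and $N$ are disjoint from that of $s_0$. By \eqref{eq:pairs}, the numbers
\[
\theta=\min\{\rho(o_+),\rho(D),\rho(N)\},\qquad \tau=\min\{\rho(o_+),\rho(e_+)\}
\]
are therefore positive. Next, $A$ has the same support as $s_0$, the weight $B$ vanishes on the positive integers, and $K$ vanishes on the support of $e_+$. So \eqref{eq:pairs} also gives
\begin{equation}\label{eq:lower}
\rho(A)\ge-r\theta,\qquad \rho(B)\ge-r\tau,\qquad \rho(K)\ge-r\rho(e_+).
\end{equation}

\smallskip
\emph{Step 2: $c_2<b$.}
The last three terms of \eqref{eq:I} have total $\mu$-mass $c$, and $\nu[e_+]>0$. Thus
\[
0>\nu[1]\ge\theta\,\big(c-r\mu[A]\big),
\]
which gives $c<ra+r(1-r^2)b$. On the other hand, Lemma~\ref{lem:atom} gives
\[
c\ge c_1+c_2\ge ra+(1-r^2)c_2.
\]
Hence $c_2<rb<b$.

\smallskip
\emph{Step 3: $\rho(e_+)=\tau<\theta$ and $c<(1-r^2)b$.}
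By \eqref{eq:II} and \eqref{eq:lower},
\begin{equation}\label{eq:second}
0>\nu[1]\ge\lambda_1\theta+\lambda_2\tau+c_1\max\{\theta,\tau\},
\end{equation}
where
\begin{align*}
\lambda_1&=\mu[N]-q\mu[A]=c_3+rc_2-qa-r(1-r)b,\\
\lambda_2&=rb-q\mu[B]=rb-qra-r(1-r)c_2.
\end{align*}
Put $\kappa=c_1+r^2c_2-ra$, which is nonnegative by Lemma~\ref{lem:atom}. Direct substitution gives
\begin{align}
\lambda_1+\lambda_2+c_1&=\kappa+c_3+r^2b,\label{eq:sum12}\\
\lambda_2+c_1&=\kappa+qa+r(b-c_2),\label{eq:sum2}\\
\lambda_1+c_1&=p(\kappa+c_3)+q\big(c-(1-r^2)b\big).\label{eq:sum1}
\end{align}
The quantity \eqref{eq:sum12} is nonnegative, and so is \eqref{eq:sum2} by Step 2.

If $\tau\ge\theta$, the right side of \eqref{eq:second} would be
\[
\lambda_1\theta+(\lambda_2+c_1)\tau\ge(\lambda_1+\lambda_2+c_1)\theta\ge0.
\]
Thus $\tau<\theta$. Since $\rho(o_+)\ge\theta$, this forces $\tau=\rho(e_+)$. If now $\lambda_1+c_1\ge0$, the right side of \eqref{eq:second} would be
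\[
(\lambda_1+c_1)\theta+\lambda_2\tau\ge(\lambda_1+\lambda_2+c_1)\tau\ge0.
\]
Thus $\lambda_1+c_1<0$, and \eqref{eq:sum1} yields $c<(1-r^2)b$.

\smallskip
\emph{Step 4: contradiction.}
Using $ra\le c$, Step 3 and $b<q$, we find
\[
\mu[K]=a+rc_1\le\frac{1+r^2}{r}\,c<\frac{(1-r^4)q}{r}=(1-r^4)p<p.
\]
By Step 3, each of $\rho(e_+)$, $\rho(D)$ and $\rho(N)$ is at least $\tau$, and \eqref{eq:lower} gives $\rho(K)\ge-r\tau$. Therefore \eqref{eq:III} implies
\[
\nu[1]\ge-r\tau\mu[K]+\tau\big(1-\mu[K]\big)=\tau\Big(1-\frac{\mu[K]}{p}\Big)>0,
\]
contrary to our assumption.
\end{proof}

\subsection{Higher dimensions}

\begin{proposition}\label{prop:major}
If $g$ is feasible for $f$, then $g(F)\le\|g\|\,M_f(|F|)$ for every finite $F\subset\Z^d$.
\end{proposition}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Let $d\ge1$. We may assume that $g>0$ everywhere: otherwise add $\varepsilon\bar f*\sigma$, where $\sigma$ is an everywhere positive PMF, and let $\varepsilon\downarrow0$ at the end. We may also assume that $\|g\|=1$.

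Let $\mu(k)=\sum_xg(k,x)$. Summing \eqref{eq:feasible} over $x$ shows that $\mu$ is feasible for the law of $\xi_1$. Write $F_k=\{x:(k,x)\in F\}$, and put
\[
\psi(k)=\sum_{x\in F_k}g(k,x),\qquad \nu=M_f(|F|)\,\mu-\psi.
\]
For an admissible weight $u$, let $F^u=\bigcup_{k:\,u(k)>0}F_k$. By Lemma~\ref{lem:weights}, $g_u$ is feasible for $f^\circ$, and its total mass is $\mu[u]$. The induction hypothesis gives
\[
\psi[u]\le g_u(F^u)\le\mu[u]\,M_{f^\circ}(|F^u|).
\]
If $u$ and $u'$ are admissible and have disjoint supports, then $|F^u|+|F^{u'}|\le|F|$. Consequently,
\[
p\,\frac{\psi[u]}{\mu[u]}+q\,\frac{\psi[u']}{\mu[u']}
\le pM_{f^\circ}(|F^u|)+qM_{f^\circ}(|F^{u'}|)\le M_f(|F|).
\]
The last step holds because $pf^\circ(S)+qf^\circ(S')$ is the $f$-mass of $(\{1\}\times S)\cup(\{0\}\times S')$ for any $S,S'\subset\Z^{d-1}$.

We have verified \eqref{eq:pairs} for $\nu$. Lemma~\ref{lem:key} now gives $0\le\nu[1]=M_f(|F|)-g(F)$.
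\end{proof}

The case of equality rests on the following description of the smallest solutions of \eqref{eq:feasible}.

\begin{lemma}\label{lem:box}
Let $g$ and $\tilde g$ be nonnegative, nonzero, finitely supported solutions of \eqref{eq:feasible}. Then the support of $g$ has at least $2^d$ points. If it has exactly $2^d$ points, $\|g\|=1$ and $\max g=\prod_ip_i$, then $g$ is a translate of $\bar f$.
\end{lemma}

\begin{proof}
Let $G(z)=\sum_kg(k)z^k$ and $\tilde G(z)=\sum_k\tilde g(k)z^k$. These Laurent polynomials satisfy
\[
G(z)\prod_i(q_i+p_iz_i)=\tilde G(z)\prod_i(p_i+q_iz_i).
\]
On setting $z_i=-1/r_i$, the right side vanishes. The product on the left remains a nonzero polynomial in the other variables, since $p_i\ne q_i$. So $G$ vanishes identically on $z_i=-1/r_i$. Equivalently, for every line $\ell\subset\Z^d$ parallel to the $i$th axis,
\begin{equation}\label{eq:line}
\sum_{k\in\ell}g(k)(-1/r_i)^{k_i}=0.
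\end{equation}
In particular, no axis-parallel line meets the support of $g$ in exactly one point.

A nonempty finite set with this property has at least $2^d$ points, with equality only if it is a product of two-point sets. This follows by induction on $d$. The nonempty slices obtained by fixing the first coordinate have the same property; there are at least two of them; and if there are exactly two, they coincide.

Suppose then that the support is $\prod_i\{m_i,m_i+l_i\}$, with integers $l_i\ge1$. By \eqref{eq:line}, moving the $i$th coordinate from $m_i$ to $m_i+l_i$ multiplies $g$ by $r_i^{l_i}$. If $\|g\|=1$, it follows that $\max g=\prod_i(1+r_i^{l_i})^{-1}$. This equals $\prod_ip_i=\prod_i(1+r_i)^{-1}$ only if every $l_i=1$. In that case $g$ is a translate of $\bar f$.
\end{proof}

\begin{theorem}[Entropic symmetrization resistance of Bernoulli products]\label{thm:main}
Let $X$ be an asymmetric Bernoulli product in $\R^n$ and let $Y$ be any symmetrizer of $X$. Then $Y\prec X$. If $Y$ is discrete, then
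\[
H_\alpha(Y)\ge H_\alpha(X)\qquad\text{for all }\alpha\in[0,\infty].
\]
For each $\alpha\in(0,\infty)$, equality holds if and only if $Y$ has the law of $-X$.
\end{theorem}

\begin{proof}
Let $F\subset\R^n$ be finite. Let $y_1,\dots,y_J$ represent the distinct cosets of $L\Z^d$ that meet $F$. By Lemma~\ref{lem:cosets} and Proposition~\ref{prop:major},
\[
\PP(Y\in F)=\sum_{j=1}^Jg^{y_j}\big(\{k:y_j+Lk\in F\}\big)
\le M_f(|F|)\sum_{j=1}^J\|g^{y_j}\|\le M_X(|F|).
\]
Thus $Y\prec X$, and Lemma~\ref{lem:schur} gives the entropy inequalities.

Suppose that equality holds for some $\alpha\in(0,\infty)$. By the same lemma, $Y$ has exactly $2^d$ atoms, the largest of mass $\prod_ip_i$. Let $y$ be an atom. Then $g^y$ and $\tilde g^y$ are nonzero and finitely supported. By the first part of Lemma~\ref{lem:box}, the coset of $y$ contains all $2^d$ atoms. By the second part, $g^y$ is a translate of $\bar f$. Hence $Y$ has the law of $v-X$ for some $v\in\R^n$, and $\E(X+Y)=0$ forces $v=0$. The converse is immediate.
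\end{proof}

This determines the least entropy of a symmetrizer for every product distribution on the hypercube.

\begin{corollary}
Let $X\in\{\pm1\}^d$ have independent coordinates, and let $I$ be the set of indices $i$ with $\PP(X_i=1)\notin\{0,\frac12,1\}$. The minimum of $H(Y)$ over all symmetrizers of $X$ is $\sum_{i\in I}H(X_i)$.
\end{corollary}

\begin{proof}
The subvector $(Y_i)_{i\in I}$ is a symmetrizer of $(X_i)_{i\in I}$ and has entropy at most $H(Y)$. Theorem~\ref{thm:main} gives the lower bound. It is attained by taking $Y_i=-X_i'$ for $i\in I$ and $Y_i=-\E X_i$ otherwise.
\end{proof}

\subsection{The entropy of the symmetric sum}

Madiman and Pollard \cite[Section 6]{MP26} also propose the quantity
\[
\tilde A_H(X)=\inf_Y\big(H(X+Y)-H(X)\big),
\]
where $Y$ ranges over symmetrizers. To compute it we need one more consequence of Lemma~\ref{lem:atom}.

\begin{lemma}\label{lem:sum}
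Let $\mu$ be a feasible PMF on $\Z$ and let $\zeta(k)=q\mu(k)+p\mu(k-1)$. Then $M_\zeta(1)\le p^2+q^2$ and $M_\zeta(2)\le1-pq$.
\end{lemma}

\begin{proof}
Since $\mu(k-1)\le p$, we have $\zeta(k)\le q+(p-q)\mu(k-1)\le p^2+q^2$.

If $|k-k'|\ge2$, then $\zeta(k)+\zeta(k')$ involves the values of $\mu$ at four distinct points, each with coefficient at most $p$. It is therefore at most $p\le1-pq$. For adjacent points we may translate so that they are $0$ and $1$. Lemma~\ref{lem:atom} then gives
\begin{align*}
1-\zeta(0)-\zeta(1)&\ge pc_1+qc_2+b+c_3\\
&=pq(c_1+c_2)+p^2(c_1+r^2c_2)+b+c_3\\
&\ge pq(c_1+c_2+a)+b+c_3\ge pq.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:sum}
Let $X$ be an asymmetric Bernoulli product, let $X'$ be an independent copy, and let $Y$ be any symmetrizer of $X$. Then $X+Y\prec X-X'$. In particular,
\[
\tilde A_H(X)=H(X-X')-H(X).
\]
\end{theorem}

\begin{proof}
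Put $\gamma=f*\bar f$ and $\gamma^\circ=f^\circ*\bar f^\circ$. Then $M_\gamma=M_{X-X'}$, and $\gamma$ is the product of the PMF $(pq,\,p^2+q^2,\,pq)$ with $\gamma^\circ$. We claim that
\begin{equation}\label{eq:sumclaim}
(f*g)(F)\le\|g\|\,M_\gamma(|F|)
\end{equation}
for every feasible $g$ and finite $F\subset\Z^d$.

This is trivial for $d=0$. For the induction step, assume $\|g\|=1$ and keep the notation $\mu$ and $F_k$ from Proposition~\ref{prop:major}. The weight $u_k=q\delta(\cdot-k)+p\delta(\cdot-k+1)$ is admissible, because $Tu_k=p\delta(\cdot-k)+q\delta(\cdot-k+1)$. Moreover, $(f*g)(k,\cdot)=f^\circ*g_{u_k}$ and $\|g_{u_k}\|=\zeta(k)$. Let $m_1\ge m_2\ge m_3$ be the three largest of the numbers $|F_k|$. The induction hypothesis, followed by Lemma~\ref{lem:sum} and summation by parts, gives
\begin{align*}
(f*g)(F)&\le\sum_k\zeta(k)M_{\gamma^\circ}(|F_k|)\\
&\le(p^2+q^2)M_{\gamma^\circ}(m_1)+pq\,M_{\gamma^\circ}(m_2)+pq\,M_{\gamma^\circ}(m_3)\le M_\gamma(|F|).
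\end{align*}
This proves \eqref{eq:sumclaim}. Summing over cosets with Lemma~\ref{lem:cosets}, as in Theorem~\ref{thm:main}, yields $X+Y\prec X-X'$. Lemma~\ref{lem:schur} and the choice $Y=-X'$ give the value of $\tilde A_H(X)$.
\end{proof}

\section{Symmetrization with dependent coordinates}\label{sec:dependent}

We now show that the dependence on $d$ in \eqref{eq:MP} cannot be improved for general distributions on the hypercube. In our example the asymmetry is confined to two opposite vertices, and almost all the mass of the symmetrizer lies on the line through them. For a summable function $g$ on $\Z^d$, write $\hat g(t)=\sum_kg(k)e^{ik\cdot t}$.

\begin{lemma}\label{lem:kernel}
There is an even, rapidly decreasing PMF $h$ on $\Z$ such that $\hat h(t)=0$ whenever $\cos t<\frac12$.
\end{lemma}

\begin{proof}
Choose a nonzero, real, even, smooth function $\chi$ on the circle, supported in $[-\pi/6,\pi/6]$. Let $h(k)$ be proportional to the square of its $k$th Fourier coefficient. Then $\hat h$ is a multiple of $\chi*\chi$, which is supported in $[-\pi/3,\pi/3]$.
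\end{proof}

Fix such an $h$. Its entropy is finite and does not involve $d$.

\begin{theorem}\label{thm:dependent}
For every $d\ge1$ there are a random vector $X\in\{\pm1\}^d$ with asymmetric coordinates and a symmetrizer $Y$ of $X$ such that
\[
H(X)\ge d/4\qquad\text{and}\qquad H(Y)\le C:=H(h)+1.
\]
Consequently, the largest constant that can replace $1/d$ in \eqref{eq:MP} is at most $4C/d$.
\end{theorem}

\begin{proof}
Let $U$ be the uniform PMF on $\{\pm1\}^d$. Let $\omega$ equal $\frac12$ at $\one$, $-\frac12$ at $-\one$, and $0$ elsewhere, and put $\beta=|\omega|$. For $|\varepsilon|\le\frac14$, define the PMF
\[
f_\varepsilon=\tfrac34\beta+\tfrac14U+\varepsilon\omega.
\]
Its reflection through the origin is $f_{-\varepsilon}$, and $f_\varepsilon\ge\frac12\beta$. Take $X\sim f_\varepsilon$ with $0<\varepsilon\le\frac14$. Every coordinate of $X$ has mean $\varepsilon$ and is therefore asymmetric. Concavity of entropy gives $H(X)\ge\frac14H(U)=d/4$.

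Let $h_d$ be the image of $h$ under $k\mapsto k\one$, so that $\hat h_d(t)=\hat h(t_1+\dots+t_d)$. On the closed support of $\hat h_d$ we have
\[
\hat f_0(t)=\tfrac34\cos(t_1+\dots+t_d)+\tfrac14\prod_i\cos t_i\ge\tfrac38-\tfrac14>0.
\]
Hence $\hat h_d/\hat f_0$, extended by zero, is a smooth, real, even function on the torus. It equals $\hat\eta$ for a real, even, rapidly decreasing function $\eta$ on $\Z^d$, and $f_0*\eta=h_d$. In particular, $\sum_k\eta(k)=1$.

Define
\[
G_\varepsilon=f_{-\varepsilon}*\big(\eta+2\varepsilon|\eta|\big)
=h_d+\varepsilon\big(2f_{-\varepsilon}*|\eta|-\omega*\eta\big).
\]
Since $2f_{-\varepsilon}*|\eta|\ge\beta*|\eta|\ge|\omega*\eta|$, the function $G_\varepsilon$ is nonnegative. Thus
\[
g_\varepsilon=\frac{G_\varepsilon}{1+2\varepsilon\|\eta\|}
\]
is a PMF. It is the law of a symmetrizer of $X$, because $f_\varepsilon*G_\varepsilon$ is the convolution of the even functions $f_\varepsilon*f_{-\varepsilon}$ and $\eta+2\varepsilon|\eta|$.

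Keep $d$ fixed and let $\varepsilon\downarrow0$. Then $g_\varepsilon\to h_d$ pointwise, and all the $g_\varepsilon$ are bounded by one rapidly decreasing function. Since $-x\log x\le2\sqrt x$ on $[0,1]$, dominated convergence gives $H(g_\varepsilon)\to H(h_d)=H(h)$. Any sufficiently small $\varepsilon>0$ therefore has the required properties.
\end{proof}

\section{Remarks}\label{sec:remarks}

Some condition on the coefficients in Definition~\ref{def:product} is necessary. If $\xi_1$ and $\xi_2$ have the same parameter, then $\xi_1-\xi_2$ is already symmetric. We do not know for which rationally dependent coefficients and which parameters the conclusion of Theorem~\ref{thm:main} remains true.

The theorem also depends on the symmetry being exact. Recall the soft covering lemma, which goes back to Wyner \cite{Wyn75}; see Cuff \cite{Cuf13}. Fix a memoryless channel with finite alphabets, an input law, and a number $R$ greater than the corresponding mutual information. The lemma provides input distributions on at most $2^{Rd}$ words of length $d$ whose outputs are within $o(1)$, in total variation, of the output for independent inputs. Apply this to the channel $y\mapsto y+\xi_1$ with input $-\xi_1'$, and let $X$ consist of $d$ independent copies of $\xi_1$. For any $R>H(\xi_1-\xi_1')-H(\xi_1)$ we obtain $Y$, independent of $X$, with $H(Y)\le Rd$ and with the law of $X+Y$ within $o(1)$ of a symmetric law. As $p\to\frac12$, this threshold tends to $\frac12$ while $H(\xi_1)$ tends to $1$. Thus, for $p$ near $\frac12$ and $d$ large, approximate symmetry can be reached with about half the entropy that Theorem~\ref{thm:main} requires for exact symmetry.

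Finally, \eqref{eq:MP} and Theorem~\ref{thm:dependent} determine the optimal constant for dependent coordinates only up to an absolute factor. We have not determined its exact value.

\end{document}
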